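# The Greedy Search for Max-Min Fair Decoding Orders in $K$-User Interference Channels Is Query-Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive decoding with fixed input distributions is studied in a $K$-user memoryless interference channel. The greedy algorithm of Maddah-Ali, Mahdavi-Doost, and Khandani finds decoding orders that maximize the minimum rate, using $O(K^3)$ evaluations of conditional mutual information. It is proven here that any algorithm which accesses the channel through such evaluations needs $\Omega(K^3)$ of them in the worst case, whether it finds exactly optimal orders or only the exact max-min rate. The algorithm may be adaptive and randomized, and may evaluate the mutual information of arbitrary groups of users. The bound holds for binary fading channels with correlated links. It also holds for scalar Gaussian channels with correlated on-off fading, at a sufficiently high power depending on $K$. For the fairest corner point of a multi-access channel, the tight order is shown to be $K^2$.

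## I. Introduction

A receiver in a shared wireless medium can decode some of the interfering messages and cancel them before it turns to its own. Each message so decoded imposes a new constraint on the rate of its transmitter, so the decoding orders must be chosen with care. The choice is based on conditional mutual informations, each of which is an average over the channel statistics. The number of these evaluations is thus a natural measure of the cost of the design.

In [1], it is shown that the minimum rate is maximized when every receiver repeatedly decodes the user that currently supports the highest rate. This takes $O(K^2)$ evaluations per receiver and $O(K^3)$ in total. In [2], the same rule is used to find the fairest corner point of a polymatroid. Receivers that decode several users jointly are treated in [3], [4]. The greedy rule is also familiar from V-BLAST detection [5] and from graph degeneracy [6], and a general framework for such rules is given in [7]. For scalar Gaussian channels with fixed gains, it reduces to sorting [1]. To our knowledge, it has remained open whether the number of evaluations can be substantially reduced for general channels.

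The closest lower bounds concern the minimization of a submodular function on $n$ elements. In [8], deterministic bounds of $2n$ queries, and of $\binom n2$ queries when the empty and the full set are excluded, are proven. In [9], the first bound is raised to $\Omega(n\log n)$. Both papers hide a chain of nested sets, and both point out that their chains can be recovered with a linear or nearly linear number of queries. In [10], pointer chasing is embedded into graph degeneracy to obtain streaming lower bounds. It is also shown there that the two-party communication complexity of degeneracy is nearly linear. The main obstacle in our problem is that one evaluation may involve many users, so an algorithm may hope to locate the next decodable user by binary search.

In this paper, we construct channels on which such group tests do not help, and prove that exact max-min optimization requires $\Omega(K^3)$ evaluations, even with randomization. The algorithm of [1] is therefore optimal up to a constant factor. The main step is a general reduction. Any monotone rule that specifies which users become decodable after which is realized by a random channel, in such a way that an evaluation reveals essentially no more than two bits of the rule. The resulting channels have correlated fading with exponentially many states, and the rates to be distinguished may be as close as $2^{-\Theta(K^2\log K)}$. Accordingly, no claim is made about optimization to a fixed accuracy.

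Some of the ingredients are known. Hidden chains are used in [8], [9], and submodular functions specified by non-negative weights on subsets are used in [8]. Making large queries uninformative is a standard device, used for example in [11]. Masking a small integer by much larger noise is known in cryptography as smudging [12]. In [7], monotone rules are represented by bottleneck problems with unrestricted monotone scores. In our setting the scores must be the increments of a single mutual information function, all of whose values are available to the algorithm.

## II. Problem Formulation

Let $E=\{1,\ldots,K\}$. The inputs $x_1,\ldots,x_K$ are independent with fixed distributions, and receiver $j$ observes $y_j$. For $A\subseteq E$, we write $x_A=\{x_k,\ k\in A\}$ and
$$h^{(j)}(A)=I(y_j;x_A).$$
The rank function used in [1] is
$$f^{(j)}(S)=I(y_j;x_S\mid x_{E-S})=h^{(j)}(E)-h^{(j)}(E-S).$$
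After decoding the users in $A$, receiver $j$ can decode user $k\notin A$ at rates up to
$$r^{(j)}(k\mid A)=I(y_j;x_k\mid x_A)=h^{(j)}(A\cup\{k\})-h^{(j)}(A). \tag{1}$$

**Definition 1** *A decoding order for receiver $j$ is a list of distinct users that ends with $j$. The rate of the step that decodes $k$ is $r^{(j)}(k\mid A)$, where $A$ is the set of users listed before $k$.*

The rate of a user is the smallest rate of a step that decodes it, at any receiver. Hence, the minimum rate of the users is the smallest step rate in the $K$ lists. Its maximum over all lists is denoted by $r^*$, and lists that attain $r^*$ are called optimal.

**Definition 2** *In one evaluation, an algorithm names a receiver $j$ and disjoint sets $S,A\subseteq E$, and obtains the exact value of*
$$I(y_j;x_S\mid x_A)=h^{(j)}(S\cup A)-h^{(j)}(A). \tag{2}$$
*It has no other access to the channel. It may be adaptive and randomized, and its computation is unrestricted. It solves a problem with $q$ evaluations on a class of channels if it makes at most $q$ evaluations and is correct with probability at least $2/3$ on each channel of the class.*

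The greedy algorithm of [1] finds $r^*$ and optimal orders with at most $K^2(K+1)/2$ evaluations. The lower bound is first proven for the following class. It is a $K$-user form of the binary fading model (see [13]), in which the links entering a receiver may be correlated.

**Definition 3** *In a binary fading channel, the inputs are uniform bits and*
$$y_j=\Big(H_j,\ \bigoplus_{k\in H_j}x_k\Big),$$
*where the random set $H_j\subseteq E$ of active links is independent of the inputs and is drawn afresh at each channel use.*

Given a non-empty $H_j$, the parity is a uniform bit. It is a function of $x_A$ if $H_j\subseteq A$, and is independent of $x_A$ otherwise. Therefore,
$$h^{(j)}(A)=\Pr(\emptyset\ne H_j\subseteq A). \tag{3}$$

## III. Preliminaries

Throughout, $K$ is sufficiently large. We set
$$n=\lfloor K/2\rfloor,\qquad N=\{1,\ldots,n\},\qquad L=\lfloor (n-1)/12\rfloor,$$
$$M=3n,\qquad \Lambda=K^{K+12},\qquad \delta_i=5K^2M^n\Lambda^i\quad(0\le i\le n).$$

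**Definition 4** *A table is an array of bits $\theta(j,T,i)$, where $j\in E$, $T\subseteq N$, and $i\in N$. It is monotone if $\theta(j,T,i)\le\theta(j,T',i)$ whenever $T\subseteq T'$. A probe reads one bit of the table.*

We mask the table by noise whose scale grows rapidly with $i$. Let $z(j,T,i)$ be independent integer random variables, with $\Pr(z(j,T,i)=m)$ proportional to $\exp(-|m|/\Lambda^i)$ for $m\in\mathbb Z$. Define
$$v(j,T,i)=\delta_i\,\theta(j,T,i)+3K^2\Lambda^i+z(j,T,i). \tag{4}$$
The noise is called *regular* if $|z(j,T,i)|\le K^2\Lambda^i$ for all $(j,T,i)$. With $\rho=\exp(-\Lambda^{-i})$, a given entry violates this bound with probability $2\rho^{K^2\Lambda^i+1}/(1+\rho)\le e^{-K^2}$. Hence, the noise is regular except with probability at most
$$\gamma=Kn2^ne^{-K^2}=o(1). \tag{5}$$

**Definition 5** *A sum query names $j\in E$ and $T,B\subseteq N$, and returns $\sum_{i\in B}v(j,T,i)$.*

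Informally, the noise of the largest index in a sum hides all the smaller indices. An algorithm can cancel this noise by combining several answers, but the following lemma shows that it gains only one bit of the table per query.

**Lemma 1** *Let $\mathcal A$ be an algorithm that makes at most $q\le K^3$ sum queries. There is a randomized algorithm $\mathcal A'$ that makes at most $q$ probes such that, for every table $\theta$, the output distributions of $\mathcal A$ and $\mathcal A'$ are within $4/K^2$ in total variation. The distribution for $\mathcal A$ includes the randomness of the noise.*

*Proof:* By conditioning on its coins and adding dummy queries, we may assume that $\mathcal A$ is deterministic and makes exactly $q$ queries. A *transcript* $\tau$ is a sequence of at most $q$ sum queries with integer answers. Let $\mu_\theta(\tau)$ be the probability, over the noise, that these queries have these answers. Every integer array $v$ has positive probability, so whether $\mu_\theta(\tau)>0$ does not depend on $\theta$.

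For a pair $(j,T)$, let $W\subseteq\mathbb R^n$ be the span of the indicator vectors of the sets $B$ queried with this pair in $\tau$. The *leading index* of a non-zero vector is the largest index at which it is non-zero. Let $J$ be the set of leading indices of the non-zero vectors of $W$. By Gaussian elimination, $|J|=\dim W$. Let $J(\tau)$ consist of the triples $(j,T,\ell)$ with $\ell\in J$, over all pairs $(j,T)$. This set depends only on the queries. An additional query removes nothing from it and adds at most one triple.

**Step 1.** *If $\theta$ and $\theta'$ agree on $J(\tau)$, then*
$$\mu_\theta(\tau)\le e^{\varepsilon}\mu_{\theta'}(\tau),\qquad \varepsilon=2K^{-5}. \tag{6}$$

Fix a pair $(j,T)$ with $W\neq\{0\}$. Let $Q$ be a 0/1 matrix whose rows form a basis of $W$, and let $Q_J$ consist of its columns in $J$. No non-zero vector of $W$ vanishes on $J$, so $Q_J$ is invertible. Put $D=\det Q_J$ and $G=Q_J^{-1}Q$, with the rows of $G$ indexed by $J$. We have $1\le|D|\le n!$. By Cramer's rule, $DG$ is an integer matrix and $|G_{\ell,i}|\le n!$.

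Row $\ell$ of $G$ belongs to $W$, equals one at $\ell$, and vanishes on the rest of $J$. Its leading index lies in $J$, and so it must be $\ell$. Thus, $G_{\ell,i}=0$ for $i>\ell$.

Let $\alpha_i=\delta_i\big(\theta(j,T,i)-\theta'(j,T,i)\big)$, which vanishes on $J$. For $i\notin J$, let $\beta_i$ be $\alpha_i$ rounded toward zero to a multiple of $D$. For $\ell\in J$, let
$$\beta_\ell=-\sum_{i\notin J,\ i<\ell}G_{\ell,i}\,\beta_i .$$
Then $\beta$ is an integer vector with $G\beta=0$, and hence $Q\beta=0$.

Put $\Delta=\alpha-\beta$. For $i\notin J$ we have $|\Delta_i|\le n!$, and for $\ell\in J$ we have $|\Delta_\ell|\le n\cdot n!\,\delta_{\ell-1}$. Thus $|\Delta_i|\le n\cdot n!\,\delta_{i-1}$ for all $i$. Since $n!\,M^n\le(3n^2)^n\le K^K$ and $5n^2\le2K^2$,
$$\sum_{i=1}^n\frac{|\Delta_i|}{\Lambda^i}\le\frac{5n^2K^2\,n!\,M^n}{\Lambda}\le 2K^{-8}. \tag{7}$$

Construct $\Delta$ in this way for each of the at most $K^3$ pairs with $W\ne\{0\}$, and set $\Delta=0$ for the other pairs. At a pair with $W\ne\{0\}$, the arrays (4) obtained from $(\theta,z)$ and from $(\theta',z+\Delta)$ differ by $\beta$, which is orthogonal to $W$. The two arrays therefore give the same answers to all the queries of $\tau$. The map $z\mapsto z+\Delta$ is a bijection on integer arrays. By (7), it changes the probability of each array by a factor of at most $e^\varepsilon$. This proves (6).

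**Step 2.** *The simulation.* Suppose that $\mathcal A'$ has generated a transcript $\tau_{t-1}$ of positive probability. It obtains the next query of $\mathcal A$ and probes the triple, if any, that this query adds to $J(\tau_{t-1})$. Let $\theta_t$ be the table that agrees with all the probed bits and is zero elsewhere. Then $\mathcal A'$ draws the answer so that each extension $\tau_t$ has probability $\mu_{\theta_t}(\tau_t)/\mu_{\theta_t}(\tau_{t-1})$. After $q$ queries, it returns the output of $\mathcal A$.

The tables $\theta_t$ and $\theta$ agree on $J(\tau_t)\supseteq J(\tau_{t-1})$. Applying (6) to each numerator and denominator, we see that $\mathcal A'$ generates a possible transcript $\tau_q$ of $\mathcal A$ with probability
$$\prod_{t=1}^q\frac{\mu_{\theta_t}(\tau_t)}{\mu_{\theta_t}(\tau_{t-1})}\ \ge\ e^{-2q\varepsilon}\prod_{t=1}^q\frac{\mu_{\theta}(\tau_t)}{\mu_{\theta}(\tau_{t-1})}\ =\ e^{-2q\varepsilon}\mu_\theta(\tau_q).$$
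The actual run of $\mathcal A$ generates it with probability $\mu_\theta(\tau_q)$. The total variation distance is therefore at most $2q\varepsilon\le4/K^2$. ∎

Next, we describe monotone rules that are hard to explore by probes. Let $\sigma=(\sigma_1,\ldots,\sigma_L)$ be a sequence of distinct elements of $\{1,\ldots,n-1\}$. For $0\le d\le L$, define
$$\varphi_{\sigma,d}(T,i)=\begin{cases}1&\text{if }|T|\ge L,\\ 1&\text{if }i=\sigma_s\text{ and }\{\sigma_1,\ldots,\sigma_{s-1}\}\subseteq T\text{ for some }s\le d,\\ 0&\text{otherwise.}\end{cases} \tag{8}$$
This function is monotone in $T$. A probe $(T,i)$ has *depth* $s$ if $|T|<L$, $i=\sigma_s$, and $\{\sigma_1,\ldots,\sigma_{s-1}\}\subseteq T$. If there is no such $s$, its depth is zero. Note that $\varphi_{\sigma,L}$ and $\varphi_{\sigma,d}$ agree on all probes of depth at most $d$.

**Lemma 2** *Let $\sigma$ be uniformly random. A deterministic algorithm that makes at most $L^2$ probes to $\varphi_{\sigma,L}$ makes a probe of depth $L$ with probability at most $2^{-L}$.*

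*Proof:* Call a probe a *record* if its depth is positive and exceeds the depths of all earlier probes. Suppose that the algorithm reaches depth $L$ on $\sigma$, with $m$ records of depths $d_1<\cdots<d_m=L$. Put $d_0=0$. We encode $\sigma$ by

1. the times of the $m$ records;
2. the depths $d_1,\ldots,d_{m-1}$;
3. for each $t$ and each $s$ with $d_{t-1}<s<d_t$, the position of $\sigma_s$ in the set $T$ of the $t$-th record.

The sequence is recovered by running the algorithm. Suppose that the largest depth so far is $d$ and that $\sigma_1,\ldots,\sigma_d$ are known. A probe that is not a record is answered by $\varphi_{\sigma,d}$, which depends only on these entries. If the probe $(T,i)$ is the $t$-th record, its answer is one, $\sigma_{d_t}=i$, and the skipped entries are read from item 3.

Item 3 has $L-m$ entries, each with fewer than $L$ possible values. Hence, the number of sequences on which depth $L$ is reached is at most
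$$\sum_{m=1}^L\binom{L^2}{m}\binom{L-1}{m-1}L^{L-m}\le 2^LL^L\sum_{m\ge1}\frac{L^m}{m!}\le(2eL)^L .$$
There are at least $(n-L)^L\ge(11L)^L$ sequences in total, and $2e/11<1/2$. ∎

## IV. Lower Bound

In this section, a monotone table is turned into a channel. Each index $i\in N$ is represented by two users, $a_i$ and $b_i$. User $a_i$ falls short of a target rate until the table releases it. User $b_i$ reaches the target exactly when $a_i$ has been decoded, and the table is read at the set of decoded $b$-users.

The second user is needed because interference cancellation is symmetric: decoding $k$ raises the rate of $k'$ by as much as decoding $k'$ raises the rate of $k$. The gains of very different sizes in (4) therefore act in both directions. The $b$-users are placed so far below the target that these gains cannot release them.

Set
$$R=2nM^n\delta_n+1,\qquad C=4KR .$$
These integers depend only on $K$, and $\log C=\Theta(K^2\log K)$. The target rate is $R/C$.

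**Construction I**

Given a monotone table $\theta$ and regular noise $z$, do the following for each receiver $j$.

1) Label the users as $a_1,\ldots,a_n,b_1,\ldots,b_n$, with one further user $c$ if $K$ is odd. The labeling depends only on $K$ and $j$, and has $a_n=j$.

2) For $i\in N$ and $T\subseteq N$, set
$$u_i(T)=M^{|T|}\,v(j,T,i),\qquad w_i(T)=\sum_{U\subseteq T}(-1)^{|T-U|}u_i(U).$$

3) For each $i\in N$, give weight $R-\delta_i$ to $\{a_i\}$ and weight $R$ to $\{a_i,b_i\}$. For each $i\in N$ and $T\subseteq N$, give weight $w_i(T)$ to $\{a_i\}\cup\{b_l,\ l\in T\}$. If $c$ exists, give weight $R$ to $\{c\}$. Weights given to the same set are added.

4) For each non-empty $H\subseteq E$, let $\Pr(H_j=H)$ be the weight of $H$ divided by $C$. Assign the remaining probability to the empty set.

A sequence $i_1,\ldots,i_m$ of distinct elements of $N$ is called *admissible* at $j$ if $\theta(j,\{i_1,\ldots,i_{s-1}\},i_s)=1$ for every $s$. A decoding step is called *good* if its rate is at least $R/C$.

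**Lemma 3** *Construction I has the following properties.*

*(i) It defines a binary fading channel. The probabilities $\Pr(H_j=H)$ are multiples of $1/C$, and $\Pr(H_j\ne\emptyset)\le1/2$.*

*(ii) Each value $h^{(j)}(A)$ can be computed from one sum query.*

*(iii) If all the steps of a list are good at receiver $j$, the indices of its $a$-users form an admissible sequence at $j$. Conversely, if $i_1,\ldots,i_m$ is admissible at $j$, all the steps of the list $a_{i_1},b_{i_1},\ldots,a_{i_m},b_{i_m}$ are good at $j$.*

*In particular, $r^*\ge R/C$ if every receiver has an admissible sequence ending with $n$, and $r^*\le(R-1)/C$ otherwise.*

*Proof:* (i) By regularity,
$$2K^2\Lambda^i\le v(j,T,i)-\delta_i\theta(j,T,i)\le4K^2\Lambda^i. \tag{9}$$
Together with monotonicity, this gives $0<v(j,U,i)\le2v(j,T,i)$ for $U\subseteq T$. Therefore,
$$w_i(T)\ge u_i(T)\Big(1-2\sum_{U\subsetneq T}M^{-|T-U|}\Big)=u_i(T)\Big(3-2(1+1/M)^{|T|}\Big)>0,$$
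since $(1+1/M)^n\le e^{1/3}<3/2$. All the weights are thus positive integers.

By Möbius inversion, $\sum_{U\subseteq T}w_i(U)=u_i(T)$, so $u_i$ is increasing. Also, (9) gives $u_i(T)\le2M^n\delta_n$, and hence
$$\sum_{i\in N}u_i(T)\le R-1\qquad\text{for all }T\subseteq N. \tag{10}$$
The total weight is at most $KR+R-1\le C/2$.

(ii) For $A\subseteq E$, put $B=\{i: a_i\in A\}$ and $T=\{i: b_i\in A\}$. By (3),
$$C\,h^{(j)}(A)=\sum_{i\in B}(R-\delta_i)+R\,|B\cap T|+R\,\mathbf 1[c\in A]+M^{|T|}\sum_{i\in B}v(j,T,i). \tag{11}$$
Only the last sum depends on $\theta$ and $z$.

(iii) With the same notation, (1) and (11) give, for users outside $A$,
$$C\,r^{(j)}(b_i\mid A)=R\,\mathbf 1[i\in B]+\sum_{l\in B}\big(u_l(T\cup\{i\})-u_l(T)\big), \tag{12}$$
$$C\,r^{(j)}(a_i\mid A)=R-\delta_i+R\,\mathbf 1[i\in T]+u_i(T), \tag{13}$$
and $C\,r^{(j)}(c\mid A)=R$. Decoding $c$ is always good. Two cases remain.

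**Case 1.** *Decoding $b_i$:* By (10), the sum in (12) lies between $0$ and $R-1$. The step is good if and only if $i\in B$.

**Case 2.** *Decoding $a_i$ when $i\notin T$:* If $\theta(j,T,i)=1$, then $u_i(T)\ge\delta_i$. If $\theta(j,T,i)=0$, then $u_i(T)\le4K^2M^n\Lambda^i<\delta_i$. By (13), the step is good if and only if $\theta(j,T,i)=1$.

Consider a list in which all the steps are good. By Case 1, $T\subseteq B$ holds throughout. When $a_i$ is decoded, we have $i\notin B$, and so $i\notin T$. Case 2 gives $\theta(j,T,i)=1$, and monotonicity gives $\theta(j,B,i)=1$. The indices of the $a$-users are thus admissible. The converse follows directly from the two cases.

The final assertion follows because $a_n=j$ and all step rates are multiples of $1/C$. ∎

We are now ready to state the main result.

**Theorem 1** *Consider the $K$-user binary fading channels in which all the probabilities $\Pr(H_j=H)$ are multiples of $1/C$. On this class, each of the following problems requires at least $(1-o(1))K^3/3456$ evaluations:*

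*(a) deciding whether $r^*\ge R/C$;*

*(b) finding optimal decoding orders.*

*Consequently, the deterministic and the randomized worst-case numbers of evaluations needed to compute $r^*$, or to find optimal orders, are $\Theta(K^3)$.*

*Proof:* Given optimal orders, $r^*$ is obtained by evaluating their at most $K^2$ steps. It therefore suffices to prove (a). Suppose that an algorithm solves (a) with $q$ evaluations. We may assume that $2q\le K^3$.

**Step 1.** *Two random tables.* Choose independent uniform sequences $\sigma^{(1)},\ldots,\sigma^{(K)}$, and an independent uniform receiver $j_0$. Define
$$\theta^+(j,T,i)=\varphi_{\sigma^{(j)},L}(T,i).$$
Let $\theta^-$ be the same table, except that $\varphi_{\sigma^{(j_0)},L-1}$ is used at receiver $j_0$. Both tables are monotone.

Under $\theta^+$, the sequence $\sigma^{(j)}_1,\ldots,\sigma^{(j)}_L,n$ is admissible at every $j$. Under $\theta^-$, induction on the length using (8) shows that every admissible sequence at $j_0$ is a prefix of $\sigma^{(j_0)}_1,\ldots,\sigma^{(j_0)}_{L-1}$. None of these contains $n$. By Lemma 3, for any regular noise, $\theta^+$ gives $r^*\ge R/C$ and $\theta^-$ gives $r^*\le(R-1)/C$.

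**Step 2.** *From evaluations to probes.* Draw the noise independently of the tables. Answer each evaluation by two sum queries, using (2) and (11). If the answers are inconsistent with every channel of the class, stop with an arbitrary output. This can happen only for irregular noise.

The resulting algorithm makes at most $2q$ sum queries. By (5), it accepts $\theta^+$ with probability at least $2/3-\gamma$, and $\theta^-$ with probability at most $1/3+\gamma$. By Lemma 1, there is an algorithm with at most $2q$ probes whose acceptance probability on $\theta^+$ exceeds that on $\theta^-$ by at least
$$\tfrac13-2\gamma-8/K^2. \tag{14}$$
By fixing its coins suitably, we may take it to be deterministic.

**Step 3.** *Counting the probes.* Run this algorithm on $\theta^+$. Call receiver $j$ *finished* if some probe $(j,T,i)$ has depth $L$ with respect to $\sigma^{(j)}$.

Fix $j$ and condition on the sequences of the other receivers. The first $L^2$ probes at receiver $j$ then form an algorithm to which Lemma 2 applies. Hence, the probability that $j$ is finished and receives at most $L^2$ probes is at most $2^{-L}$. At most $2q/L^2$ receivers receive more than $L^2$ probes. The expected number of finished receivers is therefore at most $2q/L^2+K2^{-L}$.

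The run on $\theta^+$ is independent of $j_0$. It is identical to the run on $\theta^-$ unless $j_0$ is finished. Comparing with (14),
$$\frac13-2\gamma-\frac8{K^2}\le\frac{2q}{KL^2}+2^{-L}. \tag{15}$$
Since $L=K/24-O(1)$, we obtain
$$q\ge(1-o(1))\frac{KL^2}{6}=(1-o(1))\frac{K^3}{3456}.$$
The matching upper bound is given by the greedy algorithm of [1]. ∎

Note that optimal orders can always be *certified* with at most $K^2+K$ evaluations. One evaluates the steps of the greedy orders, and then the rates $r^{(j)}(k\mid A)$ for all $k\notin A$, where $j$ and $A$ are the receiver and the decoded set at a step of smallest rate. By the greedy choice, none of these rates exceeds the rate of that step. Every order at receiver $j$ has a first user $k$ outside $A$, and by submodularity its step has rate at most $r^{(j)}(k\mid A)$. Theorem 1 thus shows that, in the worst case, finding the optimum is harder than certifying it by a factor of order at least $K$.

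### A. Special Case: Multi-Access Channels

In a multi-access channel, a single receiver decodes all the $K$ users. The decoding orders correspond to the corner points of the polymatroid defined by its rank function. The algorithm of [2] finds a corner point with the largest minimum rate using $O(K^2)$ evaluations.

**Theorem 2** *On $K$-user binary fading multi-access channels, finding a corner point with the largest minimum rate, or computing this rate exactly, requires at least $(1-o(1))K^2/3456$ evaluations. In particular, the same problems for general polymatroids on $K$ elements have randomized rank-query complexity $\Theta(K^2)$.*

*Proof:* Use Construction I and the tables $\theta^\pm$ for a single receiver, which is also $j_0$. Under $\theta^+$, the sequence $\sigma_1,\ldots,\sigma_L$ followed by all the other elements of $N$ is admissible. Lemma 3(iii), with $c$ appended if present, gives a list of all the users in which every step is good. Under $\theta^-$, every list that contains $a_n$ has a step that is not good.

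Steps 2 and 3 of the preceding proof now give (15) with $L^2$ in place of $KL^2$. A proposed order is evaluated with $K$ further evaluations. Finally, a rank query is a special case of an evaluation. ∎

### B. Special Case: Gaussian Interference Channels

For a scalar Gaussian channel with fixed gains and Gaussian inputs, optimal orders are obtained by sorting the received powers [1]. The $K^2$ values $f^{(j)}(\{k\})$ suffice for this. We show that this saving is lost under correlated fading.

Let the inputs be circularly symmetric complex Gaussian with power $P$. Receiver $j$ observes a random set $H_j\subseteq E$, drawn as in Definition 3, together with $\sum_{k\in H_j}x_k$ in complex Gaussian noise of unit variance. The ergodic rates are determined by
$$f^{(j)}(S)=\sum_{H\subseteq E}\Pr(H_j=H)\log_2\big(1+P\,|S\cap H|\big). \tag{16}$$

**Theorem 3** *There is a power $P_0(K)$ such that the following holds for every $P\ge P_0(K)$. On the channels (16), with arbitrary distributions of the sets $H_j$, computing $r^*$ exactly or finding optimal decoding orders requires at least $(1-o(1))K^3/3456$ evaluations.*

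*Proof:* Take a binary channel from Construction I, and let $\eta=2^{-K}/C$. At each receiver, add $\eta$ to the probability of every non-empty set, at the expense of the empty set. Let $\mathbf p^{(j)}$ be the resulting vector of probabilities of the non-empty sets. Its entries are at least $\eta$, and their sum is at most $3/4$.

By (3), each $h^{(j)}(A)$ increases by the known amount $\eta(2^{|A|}-1)$. Each step rate increases by $\eta2^{|A|}\le1/(2C)$. By Lemma 3, the answer to the question whether $r^*\ge R/C$ does not change.

Define matrices indexed by the non-empty subsets of $E$ as
$$V_P(S,H)=\frac{\log_2(1+P|S\cap H|)}{\log_2(1+P)},\qquad V(S,H)=\mathbf 1[S\cap H\ne\emptyset].$$
The rank function of the modified binary channel at receiver $j$ is $V\mathbf p^{(j)}$. The matrix $V$ is invertible. Indeed, for any real vector $\mathbf p$, the function $f=V\mathbf p$, with $f(\emptyset)=0$, determines the sums
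$$\sum_{\emptyset\ne H\subseteq A}p_H=f(E)-f(E-A),$$
and these determine $\mathbf p$ by Möbius inversion.

As $P\to\infty$, we have $V_P\to V$. Hence, for all $P$ beyond some $P_0(K)$, the matrix $V_P$ is invertible and $V_P^{-1}V-I$ has $\ell_1$ operator norm at most $\eta$. The vector $\tilde{\mathbf p}^{(j)}=V_P^{-1}V\mathbf p^{(j)}$ is then within $\eta$ of $\mathbf p^{(j)}$ in $\ell_1$ norm. It is therefore non-negative, with sum at most one.

Use $\tilde{\mathbf p}^{(j)}$ as the fading distribution in (16), with the remaining probability on the empty set. The rank function of the Gaussian channel is exactly $\log_2(1+P)\,V\mathbf p^{(j)}$. Thus, all its conditional mutual informations are $\log_2(1+P)$ times those of the modified binary channel, and each is computed from one evaluation of the original channel.

An algorithm for the Gaussian class therefore decides whether $r^*\ge R/C$ on the channels of Construction I, with at most $K^2$ additional evaluations. The proof of Theorem 1 uses only these channels, and the bound follows. ∎
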